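\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\vol}{\mathrm{vol}}
\newcommand{\var}{\mathrm{var}}
\newcommand{\E}{\mathbb E}
\newcommand{\bbR}{\mathbb R}
\newcommand{\Normal}{\mathcal N}
\newcommand{\CR}{C_\alpha}
\newcommand{\AR}{A_\alpha}
\newcommand{\FAB}{\mathrm{FAB}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\title{Bayes-assisted Confidence Regions:\\A Midpoint Identity and a Short Proof of Robustness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Frequentist, Assisted by Bayes (FAB) confidence regions use a prior to reduce expected volume without giving up exact coverage. For a Gaussian mean, Cortinovis and Caron proved that power-law or exponential tails of the marginal likelihood keep the volume of these regions uniformly bounded, and they identified the limits of the region and of its focal point for extreme observations. We give a short, self-contained proof of their theorem. It rests on one exact identity: the midpoint of each acceptance interval is displaced from the tested value by the average, over that interval, of the shrinkage applied by the posterior mean. Bounded shrinkage therefore gives bounded regions, and convergent shrinkage gives convergent regions. The argument also removes a monotonicity hypothesis from the theorem and provides an explicit bound on the volume.
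\end{abstract}

\section{Introduction}
\label{sec:introduction}

When many effects are estimated and most are believed to be small, one would like confidence regions that are short near zero and still informative for the occasional large effect. The \emph{Frequentist, Assisted by Bayes} (FAB) construction \citep{Pratt1961,Pratt1963,Yu2018} meets the first demand by minimizing the prior expected volume among procedures with exact coverage. Whether it meets the second depends on the prior. Under a Gaussian prior, the FAB confidence region (FAB-CR) for a Gaussian mean becomes arbitrarily long as the observation moves away from the prior mean. Under the sum of a flat prior and a point mass, it approaches the usual $z$-interval, as stated by \citet[Theorem~2.3]{Farchione2008}.

The general result is due to \citet[Theorem~3.2]{Cortinovis2024}. If the marginal likelihood has power-law or exponential tails, then the FAB-CR has uniformly bounded volume and, after recentering, converges to an explicit interval. This theorem underlies the robustness of FAB prediction-powered inference \citep{Cortinovis2025}. Its original proof, the only one we know of, studies the spending function, which divides the error probability between the two tails of each test. That function is first kept away from $0$ and $1$ by a contradiction argument comparing growth rates. Its limit is then found by inverting an auxiliary function, whose monotonicity requires a further lemma. The posterior mean is treated separately, through the monotone density theorem. We start from the posterior mean instead, and read off everything else from it.
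\begin{enumerate}[label=(\roman*),itemsep=2pt,topsep=2pt]
\item \textbf{A midpoint identity.} The acceptance interval for $\theta_0$ is centered at $\theta_0$ plus the average of the shrinkage $y-\E[\theta\mid y]$ over that interval.
\item \textbf{A short proof of robustness.} An average inherits the bounds and the limits of the function being averaged. This gives all the conclusions of the theorem, with no analysis of the spending function and no theory of regular variation.
\item \textbf{Weaker hypotheses.} The monotonicity condition in the original statement is not needed. Moreover, at confidence levels of at least one half, the volume is uniformly bounded if and only if the shrinkage is.
\end{enumerate}

Several ingredients are borrowed. The use of convexity to describe the acceptance regions and the focal point comes from \citet[Theorem~3.1]{Cortinovis2024}, and our final passage to Hausdorff convergence is a version of the sandwich in their Section~S5. Two special cases of the midpoint identity are known in terms of the spending function: the Gaussian prior \citep{Pratt1963,Yu2018} and the exponential-tilt prior \citep[Section~S2.3]{Cortinovis2024}. An asymptotic form of it also appears in the proof of Lemma~S2.2 of the latter paper, after boundedness has been established. What we add is the exact form for a general prior, which yields boundedness as well. The half-length function $r_\alpha$ below is the critical value of bias-aware confidence intervals \citep{Donoho1994,Armstrong2018}. The limit of the posterior mean is obtained by the classical device of trapping the derivative of a convex function between difference quotients \citep[cf.][Theorem~25.7]{Rockafellar1970}; such limits go back to \citet{Dawid1973}, \citet{Pericchi1992} and \citet{Pericchi1995}. No result of these works is assumed in our proofs.

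Section~\ref{sec:background} fixes the definitions. Section~\ref{sec:gaussian} states the midpoint identity, the robustness theorem and a converse, and Section~\ref{sec:discussion} concludes. Complete proofs follow the references, in Section~\ref{sec:proofs}.

\section{FAB framework}
\label{sec:background}

Let $Y$ have density $f_\theta$, with $\theta\in\bbR$. Given a prior $\pi$, write $f(y)=\int f_\theta(y)\pi(d\theta)$ for the marginal likelihood, and set
\[
\ell(y)=\log f(y),\qquad \lambda_{\theta_0}(y)=\log\frac{f(y)}{f_{\theta_0}(y)}.
\]
For $\alpha\in(0,1)$, the FAB acceptance regions and confidence regions are
\begin{equation}
\AR(\theta_0)=\{y\mid\lambda_{\theta_0}(y)\le k_\alpha(\theta_0)\},
\qquad
\CR(y)=\{\theta_0\mid y\in\AR(\theta_0)\},
\label{eq:fab}
\end{equation}
with $k_\alpha(\theta_0)$ the least threshold giving $\AR(\theta_0)$ probability $1-\alpha$ under $f_{\theta_0}$. \citet{Pratt1961} derived this form from the problem of minimizing expected volume. We take \eqref{eq:fab} as the definition, for proper and improper priors alike.

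\paragraph*{Focal point.}
If $\bigcap_{\alpha\in(0,1)}\CR(y)$ consists of one point, that point is called the \emph{focal point} and is written $\widehat\theta^{\FAB}(y)$ \citep{Cortinovis2024}.

\paragraph*{Notations.}
Throughout, $Z$ is a standard normal variable with CDF $\Phi$, $\vol$ is Lebesgue measure, and $[x\pm r]$ stands for $[x-r,x+r]$. Limits of closed sets are taken in the Hausdorff distance. For $d\in\bbR$, let $r_\alpha(d)>0$ be the unique solution of
\begin{equation}
\Pr\bigl(|\sigma Z-d|\le r_\alpha(d)\bigr)=1-\alpha,
\label{eq:radius}
\end{equation}
where $\sigma>0$ is the standard deviation of the observation. The function $r_\alpha$ is even, with $r_\alpha(0)=\sigma\Phi^{-1}(1-\alpha/2)$. Replacing $d$ by $d'$ changes $|\sigma Z-d|$, and hence its quantiles, by at most $|d-d'|$, so
\begin{equation}
|r_\alpha(d)-r_\alpha(d')|\le|d-d'|.
\label{eq:lipschitz}
\end{equation}

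\section{Robustness for the Gaussian likelihood}
\label{sec:gaussian}

From now on, $f_\theta$ is the $\Normal(\theta,\sigma^2)$ density, with $\sigma$ known. The class of priors is that of \citet{Cortinovis2024}.

\begin{assumption}
\label{ass:prior}
The prior $\pi$ is a positive Radon measure, possibly of infinite mass, whose support is $\bbR$ and for which $0<f(y)<\infty$ at every $y\in\bbR$.
\end{assumption}

Let $\widehat\theta(y)=\E[\theta\mid y]$ be the posterior mean. Define the \emph{shrinkage} and its largest magnitude by
\[
s(y)=y-\widehat\theta(y),\qquad K=\sup_{y\in\bbR}|s(y)|\in[0,\infty].
\]
The first result locates the acceptance regions in terms of $s$. Its new part is \eqref{eq:midpoint}.

\begin{theorem}[Midpoint identity]
\label{thm:midpoint}
Under Assumption~\ref{ass:prior}, for all $\alpha\in(0,1)$ and $\theta_0\in\bbR$, the set $\AR(\theta_0)$ is a compact interval of positive length, and
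\begin{equation}
\AR(\theta_0)=\bigl[\theta_0+d_\alpha(\theta_0)\pm r_\alpha(d_\alpha(\theta_0))\bigr],
\quad\text{where}\quad
d_\alpha(\theta_0)=\frac{1}{\vol(\AR(\theta_0))}\int_{\AR(\theta_0)}s(x)\,dx.
\label{eq:midpoint}
\end{equation}
For every $y\in\bbR$, the region $\CR(y)$ is closed, and the focal point exists and equals $\widehat\theta(y)$.
\end{theorem}

If $s$ is bounded, \eqref{eq:midpoint} keeps $\AR(\theta_0)$ within a fixed distance of $\theta_0$. For large $|\theta_0|$, the average $d_\alpha(\theta_0)$ then involves only the tail values of $s$. This is the mechanism behind the main theorem. To state it in its original form, let
\[
g_\alpha(\omega)=\Phi^{-1}(\alpha\omega)-\Phi^{-1}(\alpha(1-\omega)),
\]
which is an increasing bijection from $(0,1)$ onto $\bbR$ with $g_\alpha(1/2)=0$.

\begin{theorem}[{\citealp[Theorem~3.2]{Cortinovis2024}}]
\label{thm:robust}
Let Assumption~\ref{ass:prior} hold, and suppose there are $\gamma>0$ and $\delta,\kappa\ge0$ with
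\begin{equation}
\frac{f(y)}{\gamma|y|^{-\delta}e^{-\kappa|y|/\sigma}}\to1\qquad\text{as }|y|\to\infty.
\label{eq:tails}
\end{equation}
Fix $\alpha\in(0,1)$ and put $c_\alpha=g_\alpha^{-1}(-2\kappa)\in(0,1/2]$. Then the following hold.
\begin{enumerate}[label=(\alph*),itemsep=2pt]
\item $y-\widehat\theta^{\FAB}(y)\to\pm\kappa\sigma$ as $y\to\pm\infty$, and $K<\infty$.
\item $\sup_{y\in\bbR}\vol(\CR(y))\le2\sigma\Phi^{-1}(1-\alpha/2)+4K<\infty$.
\item The recentered regions converge:
\begin{align*}
\lim_{y\to\infty}\bigl(\CR(y)-y\bigr)&=\bigl[-\sigma\Phi^{-1}(1-\alpha c_\alpha),\ \sigma\Phi^{-1}(1-\alpha(1-c_\alpha))\bigr],\\
\lim_{y\to-\infty}\bigl(\CR(y)-y\bigr)&=\bigl[-\sigma\Phi^{-1}(1-\alpha(1-c_\alpha)),\ \sigma\Phi^{-1}(1-\alpha c_\alpha)\bigr].
\end{align*}
\end{enumerate}
\end{theorem}

When $\kappa=0$ we have $c_\alpha=1/2$, so the FAB-CR approaches the $z$-interval in both directions.

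\begin{remark}
The original statement asserts only finiteness in (b). It also requires the derivative of $f(y)e^{\kappa|y|/\sigma}$ to be ultimately monotone in each tail, which we do not assume. In fact, \eqref{eq:tails} enters our proof only through its consequence
\begin{equation}
\ell(y+h)-\ell(y)\to\mp\kappa h/\sigma\qquad\text{as }y\to\pm\infty,\quad\text{for each fixed }h\in\bbR.
\label{eq:increments}
\end{equation}
The theorem therefore also holds with $|y|^{-\delta}$ multiplied by a power of $\log|y|$, or replaced by $e^{-|y|^\beta}$ with $0<\beta<1$.
\end{remark}

The bound in (b) needs no tail condition beyond $K<\infty$, and it has a converse.

\begin{corollary}
\label{cor:converse}
Under Assumption~\ref{ass:prior}, for $\alpha\in(0,1/2]$,
\[
K\le\sup_{y\in\bbR}\vol(\CR(y))\le2\sigma\Phi^{-1}(1-\alpha/2)+4K.
\]
In particular, the volume is uniformly bounded if and only if $y-\E[\theta\mid y]$ is bounded.
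\end{corollary}

\begin{example}
For the prior $\Normal(0,\tau^2)$, the shrinkage $s(y)=\sigma^2y/(\sigma^2+\tau^2)$ is linear, so $K=\infty$. Its average over $\AR(\theta_0)$ is its value at the midpoint, and \eqref{eq:midpoint} gives $d_\alpha(\theta_0)=\sigma^2\theta_0/\tau^2$. This recovers the procedure of \citet{Pratt1963}.
\end{example}

\begin{example}
For the Laplace density $\pi(\theta)\propto e^{-\kappa|\theta|/\sigma}$, the inequality $\pi(\theta+h)\le e^{\kappa|h|/\sigma}\pi(\theta)$ passes to $f$ by convolution. Hence $|\ell'|\le\kappa/\sigma$, and Tweedie's formula $s=-\sigma^2\ell'$ gives $K\le\kappa\sigma$. Every FAB-CR then has volume at most $2\sigma\Phi^{-1}(1-\alpha/2)+4\kappa\sigma$.
\end{example}

\section{Discussion}
\label{sec:discussion}

An acceptance interval with prescribed coverage has one free parameter. If that parameter is the spending function, the equation determining it involves the marginal likelihood at two unknown normal quantiles, and much of the original proof goes into showing that these quantiles do not diverge. If it is the midpoint, the same equation expresses it through an average, which can be bounded without knowing where the interval is or how long it is. The robustness of the region then follows from that of the posterior mean.

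The identity \eqref{eq:midpoint} uses the fact that the Gaussian score is linear, so that its average over an interval is its value at the midpoint. Other likelihoods, unknown variance and joint regions in several dimensions would need a substitute for this step, and we have not addressed them.

\appendix
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}
\setcounter{equation}{0}

\section{Proofs of Section~\ref{sec:gaussian}}
\label{sec:proofs}

When $\alpha$ is fixed, we write $d$ and $r$ for $d_\alpha$ and $r_\alpha$.

\subsection{Proof of Theorem~\ref{thm:midpoint}}

The likelihood ratio
\[
e^{\lambda_{\theta_0}(y)}=\int\exp\left(\frac{(\theta-\theta_0)y}{\sigma^2}-\frac{\theta^2-\theta_0^2}{2\sigma^2}\right)\pi(d\theta)
\]
is a Laplace transform that is finite on $\bbR$, so it can be differentiated under the integral sign. This gives Tweedie's formulas \citep{Efron2011}
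\begin{equation}
\sigma^2\lambda_{\theta_0}'(y)=y+\sigma^2\ell'(y)-\theta_0=\widehat\theta(y)-\theta_0,
\qquad
\sigma^4\lambda_{\theta_0}''(y)=\var(\theta\mid y)>0.
\label{eq:tweedie}
\end{equation}
Thus $\widehat\theta$ is continuous and increasing, and $\lambda_{\theta_0}$ is strictly convex. Also, $\lambda_{\theta_0}(y)\to\infty$ as $|y|\to\infty$, because $\pi$ has mass on both sides of $\theta_0$. As $k$ increases from $\min\lambda_{\theta_0}$, the sets $\{\lambda_{\theta_0}\le k\}$ are therefore compact intervals whose probability under $f_{\theta_0}$ increases strictly and continuously from $0$ to $1$. Hence $\AR(\theta_0)=[a,b]$ with $a<b$ and $\lambda_{\theta_0}(a)=\lambda_{\theta_0}(b)$. By \eqref{eq:tweedie},
\[
0=\frac{\sigma^2}{b-a}\int_a^b\lambda_{\theta_0}'(x)\,dx
=\frac1{b-a}\int_a^b\bigl(x-\theta_0-s(x)\bigr)\,dx
=\frac{a+b}2-\theta_0-d(\theta_0).
\]
So the midpoint is $\theta_0+d(\theta_0)$. Since the interval has probability $1-\alpha$, its half-length is $r(d(\theta_0))$ by \eqref{eq:radius}. This proves \eqref{eq:midpoint}.

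The set $\bigcap_\alpha\AR(\theta_0)$ is an interval of probability zero containing the minimizer of $\lambda_{\theta_0}$, so it is that single point. Consequently $\theta_0\in\bigcap_\alpha\CR(y)$ if and only if $\lambda_{\theta_0}'(y)=0$, that is, $\theta_0=\widehat\theta(y)$.

Finally, $\theta_0\in\CR(y)$ if and only if $\Pr\bigl(\lambda_{\theta_0}(\theta_0+\sigma Z)<\lambda_{\theta_0}(y)\bigr)\le1-\alpha$. This probability is lower semicontinuous in $\theta_0$ by Fatou's lemma, so $\CR(y)$ is closed. \qed

\subsection{Proof of Theorem~\ref{thm:robust}}

\paragraph*{(a) Limit of the focal point.}
Let $h>0$. The function $\widehat\theta(x)=x+\sigma^2\ell'(x)$ is increasing, so $\widehat\theta(y)$ lies between its averages over $[y-h,y]$ and $[y,y+h]$:
\[
\sigma^2\,\frac{\ell(y)-\ell(y-h)}h-\frac h2\ \le\ \widehat\theta(y)-y\ \le\ \sigma^2\,\frac{\ell(y+h)-\ell(y)}h+\frac h2.
\]
Let $y\to\pm\infty$, using \eqref{eq:increments}, and then let $h\to0$. We obtain $y-\widehat\theta^{\FAB}(y)=s(y)\to\pm\kappa\sigma$. Since $s$ is continuous, $K<\infty$.

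\paragraph*{(b) Uniform bound.}
As an average of $s$, the displacement satisfies $|d(\theta_0)|\le K$, and then $r(d(\theta_0))\le r(0)+K$ by \eqref{eq:lipschitz}. With $M=r(0)+2K$, the identity \eqref{eq:midpoint} gives
\begin{equation}
\AR(\theta_0)\subseteq[\theta_0\pm M]\ \text{ for all }\theta_0,
\qquad\text{and hence}\qquad
\CR(y)\subseteq[y\pm M]\ \text{ for all }y.
\label{eq:window}
\end{equation}
Thus $\vol(\CR(y))\le2M$.

\paragraph*{(c) Limit of the region.}
Let $y\to\pm\infty$ and put $m=\pm\kappa\sigma$, with the same sign. By \eqref{eq:midpoint},
\begin{equation}
t\in\CR(y)-y\iff|t+d(y+t)|\le r(d(y+t)).
\label{eq:inversion}
\end{equation}
We compare this set with $[-m\pm r(m)]$. Both lie in $[-M,M]$, by \eqref{eq:window} and $|m|\le K$, so only $|t|\le M$ matters. For such $t$, \eqref{eq:window} shows that $d(y+t)$ is an average of $s$ over a subinterval of $[y\pm2M]$. By (a),
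\[
|d(y+t)-m|\le\varepsilon(y):=\sup_{|x-y|\le2M}|s(x)-m|\to0.
\]
By \eqref{eq:lipschitz}, replacing $d(y+t)$ with $m$ changes each side of the inequality in \eqref{eq:inversion} by at most $\varepsilon(y)$. Hence, once $2\varepsilon(y)<r(m)$,
\[
\bigl[-m\pm(r(m)-2\varepsilon(y))\bigr]\subseteq\CR(y)-y\subseteq\bigl[-m\pm(r(m)+2\varepsilon(y))\bigr],
\]
and so $\CR(y)-y\to[-m\pm r(m)]$.

It remains to express this interval through $c_\alpha$. For $m=\kappa\sigma$, write it as $[\sigma u,\sigma v]$. Since $r$ is even, $\Pr(u\le Z\le v)=1-\alpha$, so $u=\Phi^{-1}(\alpha c)$ and $v=-\Phi^{-1}(\alpha(1-c))$ for some $c\in(0,1)$. Then $g_\alpha(c)=u+v=-2\kappa$, that is, $c=c_\alpha$. As $\Phi^{-1}(p)=-\Phi^{-1}(1-p)$, this is the stated limit at $+\infty$. The limit at $-\infty$ is its reflection $[-\sigma v,-\sigma u]$. \qed

\subsection{Proof of Corollary~\ref{cor:converse}}

The upper bound is trivial if $K=\infty$, and otherwise the proof of (b) applies unchanged. For the lower bound, note that $\AR(\theta_0)$ is a compact interval of probability at least $1/2$ under $f_{\theta_0}$, so it contains the median $\theta_0$. Suppose that $\widehat\theta(y)\le\theta_0\le y$. Then $\lambda_{\theta_0}'\le0$ on $[\theta_0,y]$ by \eqref{eq:tweedie}, so
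\[
\lambda_{\theta_0}(y)\le\lambda_{\theta_0}(\theta_0)\le k_\alpha(\theta_0),
\]
and $\theta_0\in\CR(y)$. The case $y\le\theta_0\le\widehat\theta(y)$ is symmetric. Thus $\CR(y)$ contains the segment joining $y$ to $\widehat\theta(y)$, and $\vol(\CR(y))\ge|s(y)|$. \qed

\end{document}
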